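\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{result}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem*{example*}{Example}

\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
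\newcommand{\cV}{\mathcal{V}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\Ppoly}{\mathsf{P/poly}}

\title{When Do Efficient Performative Omnipredictors Exist?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kim and Perdomo showed that when decisions affect only a binary outcome, one small circuit encodes a competitive decision rule for every efficiently computable loss, however complex the true response to decisions may be. They left open what should be modeled when decisions change more about an individual, such as their features.

We determine when their theorem extends to arbitrary outcomes. Let the outcome be a long record, which losses examine through a family of criteria. We prove that efficient performative omnipredictors always exist if and only if the \emph{transposed} class, whose concepts are outcomes and whose examples are criteria, is agnostically learnable by polynomial-size circuits. They can be taken to be generative models if and only if this class is properly learnable. Both equivalences are unconditional. They give omnipredictors smaller than any based on linear sufficient statistics, and they show that for simple criteria no efficient omnipredictor exists, under standard assumptions.

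We also let decisions change the features on which later decisions are based, with no restriction on the shift. For losses that do not read the new features, polynomial-size omnipredictors exist whenever the accuracy and the numbers of rounds and decisions are fixed. A fully polynomial bound, for two rounds and binary outcomes, holds if and only if conjunctions are agnostically learnable.
\end{abstract}

\section{Introduction}

Institutions use predictions to decide who is offered tutoring, a loan or a medical test, and these decisions alter the futures being predicted. Such predictions are called \emph{performative} \cite{pzmh}. The people who act on them seldom share an objective. One school official wants accurate forecasts of graduation, another wants more graduates, and a third has a budget to protect.

Kim and Perdomo \cite{kp} proved that this disagreement need not be settled in advance. Suppose there are $k$ decisions, and that a decision affects only a binary outcome. If the losses and the benchmark decision rules have circuits of size $s$, then a single predictor of size $\poly(s,k)/\eps^2$ lets every decision-maker come within $\eps$ of the best benchmark rule for her own loss. They call it a \emph{performative omnipredictor}, after the supervised notion of \cite{omni}. The bound holds for exponentially many losses at once. It depends neither on the number of features nor on the complexity of the true response, which they call \emph{Nature}.

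Most interventions affect more than one bit. Tutoring changes a student's whole record, officials care about different aspects of that record, and next year's decisions will be based on it. Kim and Perdomo raise this as an open problem \cite[Section~3]{kp}: once decisions affect features as well as labels, which property of Nature should a predictor model? Listing a probability for every possible record takes exponential space. Predicting statistics that approximately span the losses \cite{gorss,lrs} is also very expensive, even for simple losses. These facts concern particular representations, and leave open whether some other small predictor would do. In this work we answer that question.

\subsection{Decision-Making with Rich Outcomes}

An individual with features $x\sim\cD$ receives one of $k$ decisions $a\in\cA$. Nature then draws an outcome $y\sim p^*(x,a)$ in $\bits^n$. We think of $y$ as the individual's entire record after the decision, new features included. We assume nothing about $p^*$.

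Losses examine this record through \emph{criteria}. A criterion is described by a string $r$, and $\phi(r,y)\in[0,1]$ measures how well $y$ meets it. For instance, $r$ might be a checklist of courses, with $\phi(r,y)=1$ when all of them are passed. For each individual and decision, a \emph{$\phi$-loss} picks a criterion $r$ and two costs $\beta_0,\beta_1\in[0,1]$, and charges
\[
\ell(x,a,y)=\beta_0+(\beta_1-\beta_0)\,\phi(r,y).
\]
The $k$ triples $(\beta_0,\beta_1,r)$ form the \emph{table} of $\ell$ at $x$. The setting of \cite{kp} is the case in which $y$ is a bit and $\phi(r,y)=y$.

\paragraph{Omniprediction.}
We allow a prediction $q(x)$ to be any string. A decision-maker post-processes this string, together with her table at $x$, to reach a decision. We say that $\phi$ \emph{admits efficient omnipredictors} if, for every Nature and all collections of size-$s$ rules and $\phi$-losses, a predictor and post-processings of size $\poly(s,k,1/\eps)$ come within $\eps$ of the best rule on every loss. The omnipredictor is \emph{generative} if $q(x)$ describes a sampler of outcomes for each decision, and decision-makers approximately best respond to these samplers.

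\paragraph{The Transposed Class.}
A criterion is usually regarded as a function of the outcome. Our results depend on the opposite view:
\[
\cC_\phi=\{c_y : y\in\bits^n\},\qquad c_y(r)=\phi(r,y).
\]
To learn $\cC_\phi$ is to receive unreliable reports of whether one unknown record meets some criteria, and to predict the report for a new criterion.

\subsection{Our Contributions}

\paragraph{Existence Is Equivalent to Learnability.}
Our main result characterizes the criteria for which the theorem of \cite{kp} remains true. It also covers their notion of performative outcome indistinguishability (POI), which asks for accurate estimates of the risk of each benchmark rule.

\begin{result}\label{res:main}
For every efficiently computable $\phi$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\phi$ admits efficient omnipredictors.
\item[(b)] $\phi$ admits efficient POI estimators.
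\item[(c)] $\cC_\phi$ is agnostically learnable, distribution-free, by polynomial-size circuits.
\end{enumerate}
\end{result}

Statement (a) places no limit on the time or data used to find the predictor. Nevertheless, the mere existence of small omnipredictors yields a learning algorithm. That implication uses two decisions and outcomes that ignore the decision, so the theorem also characterizes supervised omniprediction with feature-dependent losses.

The implication from (c) to (a) is quantitative. For checklists of $n$ attributes, at fixed $k$ and $\eps$, it gives omnipredictors of size $2^{\tilde O(n^{1/3})}\poly(s)$. Any family of statistics that approximately spans the checklists has size $2^{\Omega(\sqrt n)}$. In the other direction, checklists admit no efficient omnipredictors unless DNF formulas are efficiently learnable.

\paragraph{Generative Models Correspond to Proper Learning.}
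It is natural to model Nature by simulating it. This can be more expensive than making good decisions.

\begin{result}\label{res:gen}
An efficiently computable $\phi$ admits efficient generative omnipredictors if and only if $\cC_\phi$ is properly agnostically learnable by polynomial-size circuits.
\end{result}

For example, criteria that compare two attributes of the record admit efficient omnipredictors. They admit efficient generative ones only if $\NP\subseteq\Ppoly$. Together, the two theorems identify an object to model. For each individual and decision, it suffices to predict hypotheses that map criteria to scores. This representation is efficient whenever any representation is, and the hypotheses need not come from a distribution over records.

\paragraph{Decisions that Change Features.}
We next consider $T$ rounds, in which each decision produces new features and later decisions may read them. The final outcome takes one of $d$ values. Losses may depend on the initial features, all the decisions and the outcome. We make no overlap, smoothness or Markov assumption.

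\begin{result}\label{res:seq}
For fixed $T$, $k$ and $\eps$, every Nature has a $T$-round omnipredictor of size $\poly(s,d)$. For $T=d=2$, size $2^{\tilde O((k/\eps)^{1/3})}\poly(s)$ always suffices, and size $\poly(s,k,1/\eps)$ always suffices if and only if conjunctions are agnostically learnable by polynomial-size circuits.
\end{result}

If features never changed, two rounds would be one round with $k^2$ decisions, and the bound of \cite{kp} would apply. Thus a single update to the features breaks that bound, unless DNF formulas are learnable.

\paragraph{Short Feature Vectors Do Not Restore Existence.}
Like \cite{kp}, we ask for a size that does not grow polynomially with the number of features, and our converse uses long feature vectors. A separate argument shows that the obstruction remains when the decision-maker can read everything.

\begin{result}[Informal]\label{res:dh}
Under the computational Diffie--Hellman assumption, there are an efficiently samplable Nature and a family of feature-independent losses with the following property. Each loss has a small rule with zero risk, but every polynomial-size circuit that reads the features and the loss is essentially no better than a coin flip on some loss.
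\end{result}

\subsection{Our Techniques: Learning across Losses}

Call the best benchmark rule $h_\ell$ for a loss $\ell$ its \emph{specialist}. By the minimax theorem, it is enough to match the specialists on average over an arbitrary distribution $\lambda$ on losses. The following example shows that this requires no knowledge of Nature.

\begin{example*}
For binary outcomes, a table is a point of $[0,1]^{2k}$. Divide this cube into cells of side $\eps$. Store $m$ losses drawn from $\lambda$, along with their specialists. On input $x$, publish the cell of each stored table and the decision of the corresponding specialist. A decision-maker with $\ell\sim\lambda$ copies the first published decision in her own cell. Given the cell, the copied decision has the same law as $h_\ell(x)$. The chance that there is nothing to copy is at most the number of cells divided by $m$. For $m=(1/\eps)^{O(k)}$, her average excess loss is therefore $O(\eps)$, whatever Nature does.
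\end{example*}

\paragraph{A Learner inside the Predictor.}
The example solves a learning problem for each individual, with losses as the training points, and it does so by memorization. We replace memorization by an agnostic learner for $\cC_\phi$. The learner searches for an outcome under which the specialists would beat our current decisions. We adjust the decisions by multiplicative weights and repeat. For a fixed individual, the boosting algorithm of \cite{kp} acts as an online learner facing adaptively chosen losses. In our construction the losses are sampled independently, so a batch learner suffices. This is what allows a matching converse.

\paragraph{Extracting a Learner.}
For the converse, we let one individual's features hold an entire dataset, and let the outcome be a concept. Loss $i$ offers a wager on the value of that concept at example $i$. A small predictor reads few of the examples, yet it must support good wagers on all of them. This turns any noisy estimate of a concept into a succinct hypothesis that is almost as close to it. We use this operation in place of the projection in projected gradient ascent, and obtain an agnostic learner.

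\paragraph{Several Rounds.}
After the first round, the losses for which we chose a decision differ from those for which the specialists chose it. Our main lemma bounds the cost of this mismatch by its correlation with a minimum of $k$ averaged hypotheses. The previous round can remove that correlation by learning such minima. For binary outcomes, these minima are averages of conjunctions.

\subsection{Related Work and Discussion}

\paragraph{Omniprediction.}
The closest work is \cite{kp}, which builds on omniprediction and outcome indistinguishability \cite{omni,oi,lossoi}. Large outcome spaces are treated in \cite{beyond}. The sufficient-statistics approach is due to \cite{gorss} and was extended to vector outcomes in \cite{lrs}. Recent papers study sample complexity for binary \cite{okk,nr} and multiclass outcomes \cite{hty,multi}, reductions to online learning \cite{fp}, the hardness of auditing multiclass calibration \cite{ghr}, and whether omniprediction requires multigroup fairness \cite{cgk}. In this literature, agnostic learning concerns a class derived from the benchmark rules, and is used to \emph{find} the predictor. Here it concerns the transposed losses, and determines whether a small predictor exists. We know of no earlier characterization of this kind.

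\paragraph{Simulation and Query Release.}
POI is a relative of the regularity lemma \cite{ttv} and of leakage simulation \cite{jp}, whose black-box cost is exponential in the length of the simulated string \cite{ccl}. Treating queries as the examples of a learning problem is an idea from private data release \cite{ghru,hrs}, as is boosting over queries \cite{drv}. Our separation for pairwise criteria parallels the hardness of private synthetic data for two-way marginals \cite{uv}.

\paragraph{Imitation and Sequential Decisions.}
Matching an expert under every possible reward is the goal of apprenticeship learning \cite{an}. Our inner game is modeled on that of \cite{ss}, with losses in the role of states and the unknown outcome in the role of the reward. Its multi-round analysis resembles Blackwell's comparison of experiments \cite{blackwell}. Stateful performative prediction is studied in \cite{bhk}. Trajectory trees \cite{kmn} and policy emulators \cite{kls} summarize an environment well enough to evaluate a class of policies, but leave the user to search that class for each new objective. Our omnipredictors compute the decisions directly.

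\paragraph{Limitations.}
Our omnipredictors are randomized, as in \cite{okk}, and we have not optimized the polynomials. The equivalences concern circuits, and their converse directions use losses that depend on the features. The non-existence results are conditional. This is unavoidable at present, since every $\phi$ admits efficient omnipredictors if $\NP\subseteq\Ppoly$. We have no exact characterization for three or more rounds, and we do not treat individuals who respond strategically to an entire published rule.

\subsection*{Organization}
Section~\ref{sec:upper} gives the definitions and builds omnipredictors from learners. Section~\ref{sec:lower} proves the converse, completing Theorems~\ref{res:main} and~\ref{res:gen}. Section~\ref{sec:seq} proves Theorem~\ref{res:seq}. Section~\ref{sec:conn} works out examples and proves Theorem~\ref{res:dh}.

\subsection*{Notation Overview}
Features are bit strings of any fixed length, and $k=|\cA|\ge2$. The \emph{size} of a circuit is the bit length of a standard description, which lists its gates, its outputs and the inputs it uses. A circuit of size $s$ therefore reads at most $s$ input bits, and there are fewer than $2^{s+1}$ circuits of size at most $s$. Numbers in circuits are dyadic. Exponentials, quotients and biased coins are implemented with exponentially small error, which is absorbed by the slack in our bounds. Accuracy parameters lie in $(0,1/2]$, and $\clip$ denotes projection onto $[0,1]$. For a power of two $M$ we use the grids
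\[
G_M=\{0,\tfrac1M,\dots,1\},\qquad U_M=\{\tfrac1{2M},\tfrac3{2M},\dots,\tfrac{2M-1}{2M}\}.
\]

\section{Omniprediction from Learning}\label{sec:upper}

A \emph{criterion family} is a sequence of functions $\phi:\bits^n\times\bits^n\to[0,1]$ with circuits of size $\poly(n)$. Unequal lengths are handled by padding. An \emph{entry} is a triple $z=(\beta_0,\beta_1,r)$ with $\beta_0,\beta_1\in[0,1]$. For any $c:\bits^n\to[0,1]$, put
\[
c[z]=\beta_0+(\beta_1-\beta_0)\,c(r)\in[0,1].
\]
A $\phi$-loss is given by a circuit that maps $x$ to a table $z^\ell(x)=(z^\ell_a(x))_{a\in\cA}$ of entries, and its value is $\ell(x,a,y)=c_y[z_a^\ell(x)]$.

An \emph{instance} consists of a Nature $(\cD,p^*)$, a set $\cL$ of $\phi$-losses and a set $\cH$ of rules mapping features to decisions. All losses and rules have size at most $s$, where $s\ge n$. The risk of a possibly randomized rule $f$ is $R_\ell(f)=\E[\ell(x,a,y)]$, where $x\sim\cD$, $a\sim f(x)$ and $y\sim p^*(x,a)$.

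\begin{definition}[Omnipredictor]\label{def:omni}
An $\eps$-omnipredictor of size $S$ consists of randomized circuits $q$ and $(\kappa_\ell)_{\ell\in\cL}$, each of size at most $S$, such that the rules $f_\ell(x)=\kappa_\ell(q(x),z^\ell(x))$ satisfy
\[
R_\ell(f_\ell)\le\min_{h\in\cH}R_\ell(h)+\eps\qquad\text{for all }\ell\in\cL.
\]
It is \emph{generative} if every prediction lists circuits sampling distributions $(\tilde p_a)_{a\in\cA}$ on outcomes and, for every prediction and every table $z$, the decision $a$ drawn by $\kappa_\ell$ satisfies
\[
\E_a \tilde c_a[z_a]\le\min_{b\in\cA}\tilde c_b[z_b]+\eps,\qquad\text{where }\tilde c_b=\E_{y\sim\tilde p_b}c_y .
\]
\end{definition}

Allowing a separate $\kappa_\ell$ for each loss strengthens our converse. Our constructions use one post-processing for all losses, which does not depend on Nature.

\begin{definition}[POI Estimator]
An $\eps$-POI estimator is a deterministic circuit that maps $x$ to circuits $\hat c_{x,a}:\bits^n\to[0,1]$, one for each $a\in\cA$, such that
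\[
\Big|\,R_\ell(h)-\E_{x\sim\cD}\hat c_{x,h(x)}\big[z^\ell_{h(x)}(x)\big]\Big|\le\eps\qquad\text{for all }\ell\in\cL,\ h\in\cH.
\]
\end{definition}

We say that $\phi$ admits \emph{efficient} objects of one of these kinds if a single polynomial in $s,k,1/\eps$ bounds the size needed on all instances.

\begin{definition}[Agnostic Learner]
Let $\cV$ be a class of $[0,1]$-valued functions on bit strings. A $\gamma$-learner for $\cV$ is a randomized circuit that receives independent samples from an arbitrary distribution of pairs $(z,g)$ with $g\in[-1,1]$. It outputs a circuit $\hat v$ with values in $[0,1]$ such that
\[
\E[g\,\hat v(z)]\ge\sup_{v\in\cV}\E[g\,v(z)]-\gamma .
\]
The left side averages over the samples, the coins and a fresh pair $(z,g)$. A learner for $\cC_\phi$ is \emph{proper} if it outputs an outcome $y$, standing for $c_y$. The class $\cC_\phi$ is \emph{learnable by polynomial-size circuits} if it has $\gamma$-learners of size $\poly(n,1/\gamma)$.
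\end{definition}

By unbiased rounding we may assume $g=\pm1$. In that case $|v-\frac{1+g}2|=\frac{1+g}2-gv$ for $v\in[0,1]$. The definition is thus the usual one of \cite{kss}, with the guarantee stated in expectation. Repetition and validation convert between this form and the high-probability form at polynomial cost.

A $\gamma$-learner for $\cC_\phi$ gives one for the class $\cV_\phi=\{z\mapsto c_y[z]\}$ of functions on entries. We feed it the pairs $(r,(\beta_1-\beta_0)g)$ and, if it returns $\hat c$, we output $z\mapsto\hat c[z]$.

We use two standard facts about multiplicative weights.

\begin{fact}[{\cite[Theorem~2.2]{cbl}}]\label{fact:hedge}
Let $v^1,\dots,v^K\in[0,1]^k$, and let $f^\tau$ be the distribution with $f^\tau_a\propto\exp(-\eta\sum_{\sigma<\tau}v^\sigma_a)$. Then
\[
\frac1K\sum_\tau\langle f^\tau,v^\tau\rangle\le\min_a\frac1K\sum_\tau v^\tau_a+\frac{\ln k}{\eta K}+\frac\eta8.
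\]
\end{fact}

\begin{fact}[Sparse Minimax \cite{fs}]\label{fact:minimax}
Let $I$ be finite and $F:\Sigma\times I\to[-1,1]$. Suppose that for each distribution $\lambda$ on $I$, some $\sigma\in\Sigma$ has $\E_{i\sim\lambda}F(\sigma,i)\le\alpha$. Then for every positive integer $J\ge2\ln|I|/\delta^2$ there are $\sigma_1,\dots,\sigma_J$ with $\frac1J\sum_jF(\sigma_j,i)\le\alpha+\delta$ for all $i\in I$.
\end{fact}

\subsection{Imitating the Specialists}

The procedure in Figure~\ref{fig:imitate} will be run for one individual at a time. It samples losses $\ell\sim\lambda$, and each loss comes with three pieces of data:
\begin{itemize}
\item a list $z=(z_a)_{a\in\cA}$ of points in the domain of a class $\cV$;
\item a weight $w\in[0,1]$;
\item indicators $e_a\in\bits$, whose sum $e=\sum_ae_a$ is at most $1$.
\end{itemize}
In one round, $w=e=1$ and $e_a$ indicates the specialist's decision. General $w$ and $e$ are needed only in Section~\ref{sec:seq}.

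\begin{figure}[t]
\fbox{\begin{minipage}{0.97\textwidth}
\begin{center}\underline{Imitate}\end{center}
\textbf{Input:} a $\gamma$-learner for $\cV$, and independent samples of $(z,w,(e_a)_a)$.

\smallskip
Let $K$ be the least power of two with $K\ge\gamma^{-3}\ln k$. \textbf{For} $\tau=1,\dots,K$:
\begin{enumerate}
\item For every list $z$, define the distribution $f^\tau_a(z)\propto\exp\big(-\gamma\sum_{\sigma<\tau}\hat v_a^\sigma(z_a)\big)$.
\item For each $a$, run the learner on fresh samples of $\big(z_a,\;wf_a^\tau(z)-e_a\big)$ to obtain $\hat v_a^\tau$.
\end{enumerate}
\textbf{Return} the hypotheses $\hat v_a^\tau$. They define $f=\frac1K\sum_\tau f^\tau$ and $\bar v_a=\frac1K\sum_\tau\hat v_a^\tau$.
\end{minipage}}
\caption{The procedure run inside the predictor. It never sees an outcome.}
\label{fig:imitate}
\end{figure}

\begin{lemma}\label{lem:imitate}
With the outer expectations taken over the run of Imitate,
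\[
\E\sum_{a}\sup_{v\in\cV}\ \E_{\ell\sim\lambda}\big[(wf_a(z)-e_a)\,v(z_a)\big]
\;\le\;\E\ \E_{\ell\sim\lambda}\Big[(w-e)\min_a\bar v_a(z_a)\Big]+2k\gamma .
\]
\end{lemma}

\begin{proof}
Write $g_a^\tau=wf_a^\tau(z)-e_a\in[-1,1]$. The supremum of an average is at most the average of the suprema. Conditioned on the earlier iterations, the samples in iteration $\tau$ are independent copies of $(z_a,g_a^\tau)$, so the learner's guarantee applies. The left side is therefore at most
\[
\E\frac1K\sum_{\tau,a}\sup_{v\in\cV}\E_\ell[g_a^\tau v(z_a)]
\le\E\ \E_\ell\Big[\frac1K\sum_{\tau,a}g_a^\tau\,\hat v_a^\tau(z_a)\Big]+k\gamma .
\]
Now fix the run and the loss. Apply Fact~\ref{fact:hedge} to the vectors $(\hat v_a^\tau(z_a))_a$ with $\eta=\gamma$. Its error term is at most $\gamma^2+\gamma/8\le\gamma$. Hence
\[
\frac1K\sum_{\tau,a}g_a^\tau\,\hat v_a^\tau(z_a)
\le w\min_a\bar v_a(z_a)+\gamma-\sum_ae_a\bar v_a(z_a)
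\le(w-e)\min_a\bar v_a(z_a)+\gamma .
\]
The total error is $(k+1)\gamma\le2k\gamma$.
\end{proof}

\subsection{From One Distribution over Losses to All Losses}

\begin{theorem}\label{thm:upper}
Suppose $\cC_\phi$ has a $\gamma$-learner of size $A$, where $\gamma=\eps/(8k)$. Then every instance has an $\eps$-omnipredictor and an $\eps$-POI estimator of size $\poly(A,s,k,1/\eps)$. If the learner is proper, the omnipredictor can be taken to be generative.
\end{theorem}

\begin{proof}
\emph{Omniprediction.} Choose a minimizer $h_\ell\in\cH$ of $R_\ell$ for each $\ell$, and fix a distribution $\lambda$ on $\cL$. Draw from $\lambda$ as many losses as Imitate needs, at most $kKA$, and store them with their specialists. On input $x$, the predictor runs Imitate for $\cV_\phi$ on the stored losses, with
\[
z=z^\ell(x),\qquad w=1,\qquad e_a=\ind\{h_\ell(x)=a\}.
\]
It outputs the hypotheses. Given these and a table $z$, the post-processing draws a decision from $f(z)$.

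Fix $x$. Since $w=e=1$, Lemma~\ref{lem:imitate} shows that for all outcomes $(y_a)_{a\in\cA}$,
\[
\E\ \E_{\ell\sim\lambda}\sum_a\big(f_a(z^\ell(x))-\ind\{h_\ell(x)=a\}\big)\,\ell(x,a,y_a)\le2k\gamma=\eps/4 .
\]
Averaging over $x\sim\cD$ and $y_a\sim p^*(x,a)$ gives
\begin{equation}\label{eq:avg}
\E\ \E_{\ell\sim\lambda}\big[R_\ell(f_\ell)-R_\ell(h_\ell)\big]\le\eps/4 .
\end{equation}
Fix stored losses and coins for Imitate that attain this bound. The resulting predictor has size $\poly(A,s,k,1/\eps)$. Indeed, each hypothesis is a string of at most $A$ bits, and later iterations only evaluate these strings on the stored tables.

Since $\ln|\cL|=O(s)$, Fact~\ref{fact:minimax} gives $O(s/\eps^2)$ such predictors whose uniform mixture has excess risk at most $3\eps/4$ on every loss.

\emph{Generative omniprediction.} If the learner is proper, each $\hat v_a^\sigma$ comes from an outcome $y_a^\sigma$. Let the predictor draw $\tau$ uniformly from $\{1,\dots,K\}$. If $\tau-1\ge\gamma K$, it publishes the lists $(y_a^1,\dots,y_a^{\tau-1})$, with $\tilde p_a$ uniform on list $a$, and the decision is drawn from $f^\tau$. This distribution is proportional to $\exp(-\beta\tilde c_a[z_a])$ with $\beta=\gamma(\tau-1)$. It minimizes expected modeled loss minus entropy divided by $\beta$. Its modeled loss thus exceeds the minimum by at most
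\[
\frac{\ln k}{\beta}\le\frac{\ln k}{\gamma^2K}\le\gamma.
\]
Otherwise, the predictor publishes a fixed outcome and the decision is a best response to it. This has probability at most $\gamma+1/K\le\eps/8$. The bound in \eqref{eq:avg} becomes $3\eps/8$, and we apply Fact~\ref{fact:minimax} as before.

\emph{POI.} Let $\lambda$ be a distribution on triples $(\ell,h,\sigma)\in\cL\times\cH\times\{\pm1\}$, and store samples from it. On input $x$, for each $a$, obtain $\hat c_{x,a}$ by running the learner for $\cV_\phi$ on the pairs $(z_a^\ell(x),\,\sigma\ind\{h(x)=a\})$. Compare with $c_{y_a}$, sum over $a$, and average over Nature. This gives
\[
\E\ \E_{(\ell,h,\sigma)\sim\lambda}\ \sigma\Big(R_\ell(h)-\E_x\hat c_{x,h(x)}\big[z^\ell_{h(x)}(x)\big]\Big)\le k\gamma .
\]
Fix the stored samples and coins, and apply Fact~\ref{fact:minimax} with $\delta=\eps/2$. The estimated risk is affine in $\hat c$, so the pointwise average of the resulting estimators is $\eps$-POI.
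\end{proof}

\subsection{End-to-End Analysis}

The omnipredictor can be learned from a randomized trial, that is, from samples $(x,a,y)$ in which $a$ is uniform. The number of samples does not depend on the outcome space.

\begin{corollary}
Suppose the learner in Theorem~\ref{thm:upper} is an algorithm with running time $A$. With probability $1-\delta$, an $\eps$-omnipredictor can be found from $O(k^2\log(|\cL||\cH|/\delta)/\eps^2)$ trial samples. This takes one exact cost-sensitive minimization over $\cH$ per loss, and additional time $|\cL|\cdot\poly(A,s,k,1/\eps,\log(1/\delta))$.
\end{corollary}

\begin{proof}
The quantity $k\ind\{h(x)=a\}\ell(x,a,y)\in[0,k]$ is unbiased for $R_\ell(h)$. By Hoeffding's inequality, minimizing its average on half of the samples gives specialists that are all $\eps/4$-optimal, with probability $1-\delta/2$. Inequality \eqref{eq:avg} holds for any choice of specialists.

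Next run multiplicative weights over $\cL$ for $J$ steps. At step $j$, draw the stored losses from the current distribution $\lambda_j$, and draw coins. This gives a predictor $q_j$ with rules $f^j_\ell$. Take one fresh trial sample and award each loss the gain
\[
\hat\rho_j(\ell)=k\big(\Pr[f^j_\ell(x)=a]-\ind\{h_\ell(x)=a\}\big)\,\ell(x,a,y)\in[-k,k].
\]
Given the earlier steps, $\E_{\ell\sim\lambda_j}\hat\rho_j(\ell)$ has mean at most $\eps/4$, by \eqref{eq:avg}. Given $q_j$ as well, $\hat\rho_j(\ell)$ has mean $R_\ell(f^j_\ell)-R_\ell(h_\ell)$. Fact~\ref{fact:hedge}, rescaled, and Azuma's inequality for these $|\cL|+1$ sequences show that with probability $1-\delta/2$,
\[
\max_\ell\frac1J\sum_j\big(R_\ell(f^j_\ell)-R_\ell(h_\ell)\big)\le\frac\eps4+O\Big(k\sqrt{\log(|\cL|/\delta)/J}\Big).
\]
Choose $J$ so that the last term is at most $\eps/4$, and output the uniform mixture of the $q_j$.
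\end{proof}

\section{Learning from Omniprediction}\label{sec:lower}

An omnipredictor may be tailored to Nature, whereas a learner must work for all distributions. We first remove this difference by combining minimax with the leave-one-out argument of \cite{hlw}.

\subsection{Reducing Learning to a Known Nature}

Let $W$ be a finite set of examples. Let $\Lambda(\theta,\xi,y)\in[-1,1]$ be a score, defined for a hypothesis $\theta$, an example $\xi\in W$ and an outcome $y$. A \emph{leave-one-out scheme} is a list of $N$ randomized circuits, the $i$th of which maps $(\xi_j)_{j\ne i}$ to a hypothesis $\theta_i$.

\begin{lemma}\label{lem:loo}
Suppose that for every distribution $\mu$ of $(\xi_1,\dots,\xi_N,y)\in W^N\times\bits^n$, some scheme of total size at most $B$ has $\E\frac1N\sum_i\Lambda(\theta_i,\xi_i,y)\le\alpha$. Then one randomized circuit of size $\poly(B,N,\log|W|,n,1/\delta)$ has the following property. Given $N$ independent examples from any distribution on $W$, it outputs $\theta$ such that $\E\Lambda(\theta,\xi,y)\le\alpha+\delta$ for every $y$, where $\xi$ is a fresh example. Its output is always an output of one of the schemes.
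\end{lemma}

\begin{proof}
Apply Fact~\ref{fact:minimax} with $I=W^N\times\bits^n$. We get $O((N\log|W|+n)/\delta^2)$ schemes whose average expected score is at most $\alpha+\delta$ at every point of $I$. The circuit picks one of these schemes and an index $i$ uniformly, and outputs $\theta_i$. Fix $y$ and average the guarantee over independent examples. Since $\theta_i$ is computed without $\xi_i$, we may replace $\xi_i$ by a fresh example.
\end{proof}

\begin{proposition}\label{prop:poi}
If $\phi$ admits efficient POI estimators, then $\cC_\phi$ is learnable by polynomial-size circuits.
\end{proposition}

\begin{proof}
Take examples $\xi=(r,g)$ with $g=\pm1$, and the score $\Lambda=g\,(c_y(r)-\theta(r))$. Given $\mu$, let Nature draw $(x,y)\sim\mu$, where $x=(\xi_1,\dots,\xi_N)$ and $y$ ignores the decision. With $\cA=\bits$, define
\[
\ell_i(x,1,y)=c_y(r_i),\qquad\ell_i(x,0,y)=0,\qquad h_i^\pm(x)=\ind\{g_i=\pm1\}.
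\]
These have size $\poly(n,\log N)$. So there is a $(\gamma/4)$-POI estimator of size $S=\poly(n,\log N,1/\gamma)$, and we can choose $N=\poly(n,1/\gamma)$ with $S/N\le\gamma/4$.

If the estimator reads no bit of $\xi_i$, set $\theta_i=\hat c_{x,1}$. Subtracting the POI guarantees for $(\ell_i,h_i^+)$ and $(\ell_i,h_i^-)$ gives $\E\Lambda(\theta_i,\xi_i,y)\le\gamma/2$. For the at most $S$ other indices, set $\theta_i=0$. This scheme has average score at most $3\gamma/4$. Lemma~\ref{lem:loo} with $\delta=\gamma/8$ gives a $\gamma$-learner.
\end{proof}

\subsection{Reducing Projection to Omniprediction}

An omnipredictor makes no promise about estimates, so we must recover them from its decisions. We use the classical representation of squared error as an average of two-decision problems \cite{schervish}.

\begin{definition}[Wager Instance]\label{def:wager}
Let $W=\bits^n\times G_M$, and let $\mu$ be a distribution on $W^N\times\bits^n$. Nature draws $((r_i,p_i)_{i\le N},y)\sim\mu$ and, independently, uniform prices $u_1,\dots,u_N\in U_M$. The features are $x=(r_i,p_i,u_i)_{i\le N}$, and the outcome is $y$ under either decision in $\bits$. The losses and rules are
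\[
\ell_i(x,0,y)=u_i,\qquad\ell_i(x,1,y)=c_y(r_i),\qquad h_i(x)=\ind\{u_i>p_i\}.
\]
The table of $\ell_i$ is $z(r_i,u_i)$, where $z(r,u)=((u,u,r),(0,1,r))$.
\end{definition}

\begin{lemma}\label{lem:proj}
Suppose the wager instances have efficient omnipredictors. Then for every $\delta$ there is a randomized circuit of size $\poly(n,1/\delta)$ which, given independent samples from any distribution of $(r,p)\in\bits^n\times[0,1]$, outputs $\theta:\bits^n\to[0,1]$ with
\[
\E\big(\theta(r)-c_y(r)\big)^2\le\E\big(p-c_y(r)\big)^2+\delta\qquad\text{for every }y.
\]
If the omnipredictors are generative, then $\theta$ is given as an average of concepts from $\cC_\phi$.
\end{lemma}

\begin{proof}
Let $M$ be the least power of two with $10/\sqrt M\le\delta$. Round $p$ to $G_M$, which changes the right side by at most $1/M$. The losses and rules of a wager instance have size $\poly(n,\log M,\log N)$. So every wager instance has a $(1/M)$-omnipredictor of size $S=\poly(n,M,\log N)$, and we can fix $N=\poly(n,M)$ with $S/N\le1/M$. Given $\mu$, we build a leave-one-out scheme for the score
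\[
\Lambda(\theta,(r,p),y)=(\theta(r)-c_y(r))^2-(p-c_y(r))^2 .
\]

Consider first a rule that takes decision $0$ with probability $\pi(u)$ at price $u$, and let $\hat p=\E_{u\in U_M}\pi(u)$. Extend $\pi$ to $[0,1]$ by making it constant on the interval of length $1/M$ centered at each point of $U_M$. Then $\E_u[u\pi(u)]=\int_0^1u\pi(u)\,du\ge\hat p^2/2$, because the integral is smallest when $\pi$ is the indicator of $[0,\hat p]$. Writing $\psi(c)=c-c^2/2$, we obtain for every $c\in[0,1]$
\begin{equation}\label{eq:wager}
\E_u\big[\pi(u)u+(1-\pi(u))c\big]\ge\tfrac12\hat p^2+(1-\hat p)c=\psi(c)+\tfrac12(\hat p-c)^2 .
\end{equation}
For the rule $h_i$ this is an equality with $\hat p=p_i$, since $p_i\in G_M$.

Take an omnipredictor for the instance defined by $\mu$, and an index $i$ such that $q$ reads no bit of $(r_i,p_i,u_i)$. Define
\[
\hat p_i(r)=\Pr\big[\kappa_{\ell_i}(q(x),z(r,u))=0\big],
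\]
where the prediction is held fixed and the probability is over $u\in U_M$ and the coins of $\kappa_{\ell_i}$. Conditioned on $(q(x),r_i,p_i,y)$, the price $u_i$ is uniform. Therefore \eqref{eq:wager} and the guarantee for $\ell_i$ against $h_i$ give
\begin{equation}\label{eq:closer}
\E\big(\hat p_i(r_i)-c_y(r_i)\big)^2\le\E\big(p_i-c_y(r_i)\big)^2+2/M .
\end{equation}
The $i$th circuit of the scheme draws the prices and computes $q(x)$, which does not require the $i$th example. It then fixes $M$ independent draws of $u$ and of the coins of $\kappa_{\ell_i}$, and outputs the resulting empirical version $\theta_i$ of $\hat p_i$. This is unbiased at every $r$, so it adds at most $1/(4M)$ to the expected squared error.

In the generative case we use the model $\tilde c=\tilde c_1$ instead. Apply \eqref{eq:wager} with $c=\tilde c(r)$, and use the approximate best response property:
\[
\psi(\tilde c(r))+\tfrac12\big(\hat p_i(r)-\tilde c(r)\big)^2\le\E_u\min\{u,\tilde c(r)\}+\frac1M\le\psi(\tilde c(r))+\frac3{2M}.
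\]
The last step uses $\psi(c)=\int_0^1\min\{u,c\}\,du$. Thus $|\hat p_i-\tilde c|\le\sqrt{3/M}$ everywhere, and replacing $\hat p_i$ by $\tilde c$ adds at most $2\sqrt{3/M}$ to the left side of \eqref{eq:closer}. We let $\theta_i$ be the average of $c_{\tilde y}$ over $M$ draws $\tilde y\sim\tilde p_1$, which again adds at most $1/(4M)$.

For the at most $S$ indices that $q$ reads, output a fixed concept. In both cases the average score is at most $2/M+1/(4M)+2\sqrt{3/M}+1/M$. Apply Lemma~\ref{lem:loo} with accuracy $1/M$. Including the initial rounding, the error is at most $6/M+4/\sqrt M\le\delta$.
\end{proof}

\subsection{Reducing Learning to Projection}

Lemma~\ref{lem:proj} produces a hypothesis close to the concept. A learner must instead agree with the labels, which may be far from every concept. Gradient ascent closes this gap.

\begin{theorem}\label{thm:lower}
If the wager instances have efficient omnipredictors, then $\cC_\phi$ is learnable by polynomial-size circuits. If they have efficient generative omnipredictors, then the learner can be taken to be proper.
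\end{theorem}

\begin{proof}
Let $\eta=\gamma/2$ and $K=\lceil\eta^{-2}\rceil$, and let $\theta_0$ be any concept. Given $\theta_t$, turn fresh labeled examples $(r,g)$ into pairs $(r,\clip(\theta_t(r)+\eta g))$. Obtain $\theta_{t+1}$ from these pairs by Lemma~\ref{lem:proj} with $\delta=\eta^2$.

Fix any concept $c_y$ and put $\Phi_t=\E(\theta_t(r)-c_y(r))^2\in[0,1]$. Clipping does not increase the distance to $c_y(r)$, so
\[
\Phi_{t+1}\le\E\big(\theta_t(r)+\eta g-c_y(r)\big)^2+\eta^2\le\Phi_t-2\eta\,\E\big[g\,(c_y(r)-\theta_t(r))\big]+2\eta^2 .
\]
Summing over $t<K$ gives
\[
\frac1K\sum_{t<K}\E\big[g\,(c_y(r)-\theta_t(r))\big]\le\frac1{2\eta K}+\eta\le\frac{3\gamma}4 .
\]
The learner outputs $\theta_t$ for a uniform $t<K$. In the generative case it outputs a random concept from the average $\theta_t$, which has the same expected correlation. Every $\theta_{t+1}$ is produced by the same polynomial-size circuit, so the total size is $\poly(n,1/\gamma)$.
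\end{proof}

Theorems~\ref{res:main} and~\ref{res:gen} now follow from Theorem~\ref{thm:upper}, Proposition~\ref{prop:poi} and Theorem~\ref{thm:lower}. In the generative case the learner never runs $\kappa_\ell$. That converse therefore also applies to decision-makers who compute exact best responses to the samplers, at any cost.

\section{Decisions that Change Features}\label{sec:seq}

In a \emph{$T$-round instance}, Nature draws $x_1$. After decisions $a_1,\dots,a_t$ with $t<T$, it draws new features $x_{t+1}$, and after $a_T$ it draws one of $d$ outcomes $y$. Each draw may depend arbitrarily on the whole history. A rule maps each history $(x_1,a_1,\dots,x_t)$ to a decision. A loss is a circuit that maps $x_1$ to a table $z$, listing the values $\ell(x_1,a_1,\dots,a_T,y)\in[0,1]$. Rules and losses have size at most $s$.

An omnipredictor now issues a prediction in each round, computed from the history and its earlier predictions. The post-processing reads the predictions so far, the earlier decisions and the table. The required risk bound is that of Definition~\ref{def:omni}.

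\subsection{Composing Learners across Rounds}

For a sequence $\ba$ of $t$ decisions, let $z_\ba$ be the part of the table that begins with $\ba$. Thus $z_\ba=(z_{\ba a})_{a\in\cA}$ when $t<T$, and $z_\ba\in[0,1]^d$ when $t=T$.

\begin{theorem}\label{thm:chain}
Let $\gamma=\eps/(8k^{T+1})$. For $t=1,\dots,T$, let $\cV_t$ be a class of functions of the subtables $z_\ba$ with $|\ba|=t$, and suppose it has a $\gamma$-learner of size at most $A$. Assume the following.
\begin{enumerate}
\item[(i)] $\cV_T$ contains the $d$ coordinate functions.
\item[(ii)] If $t<T$ and each $\bar v_a$ is an average of outputs of the learner for $\cV_{t+1}$, then the function $z_\ba\mapsto\min_a\bar v_a(z_{\ba a})$ is uniformly within $\eps/(8T)$ of a member of $\cV_t$.
\end{enumerate}
Then the instance has an $\eps$-omnipredictor of size $\poly(A,s,k^T,1/\eps)$.
\end{theorem}

\begin{proof}
Fix specialists $h_\ell$ and a distribution $\lambda$ on $\cL$. Store an independent sample of losses for each round. For the analysis, draw Nature's responses to all decision sequences in advance, and condition on the resulting tree. Each node $\ba$ then has a fixed history, and each leaf has a fixed outcome.

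Let $e_\ba(\ell)$ indicate that $h_\ell$ reaches $\ba$. We define weights $w_\ba(\ell)$ recursively, starting from $1$ at the root. At a node $\ba$ of depth $t<T$, the predictor runs Imitate for $\cV_{t+1}$, with list $(z_{\ba a})_a$, weight $w_\ba$ and indicators $(e_{\ba a})_a$. If the resulting rule is $f^\ba$, the decision is drawn from $f^\ba(z_\ba)$, and we set
\[
w_{\ba a}=w_\ba\, f^\ba_a(z_\ba).
\]
For a stored loss, all inputs to Imitate can be computed from the observed history and the earlier predictions. So the predictor only works along the realized path. Given its samples and its coins at all nodes, $w_\ba(\ell)$ is the probability that a decision-maker with loss $\ell$ reaches $\ba$.

Define
\[
\Delta_t=\E\sum_{|\ba|=t}\ \sup_{v\in\cV_t}\ \E_{\ell\sim\lambda}\big[(w_\ba-e_\ba)\,v(z_\ba)\big].
\]
At the root $w=e=1$, so Lemma~\ref{lem:imitate} gives $\Delta_1\le2k\gamma$. For $1\le t<T$, condition on the runs at depths less than $t$, and apply the lemma at each node of depth $t$. By (ii), we may replace each minimum on its right side by a member of $\cV_t$. Since $\sum_{|\ba|=t}|w_\ba-e_\ba|\le2$ for every loss, this gives
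\[
\Delta_{t+1}\le\Delta_t+\frac{\eps}{4T}+k^t\cdot2k\gamma .
\]
Using $\sum_{t=0}^{T-1}k^t\le k^T$, we conclude that $\Delta_T\le\eps/4+2k^{T+1}\gamma=\eps/2$.

By (i), $\Delta_T$ bounds the expected excess loss over the specialists, averaged over $\lambda$. Average over Nature's tree and fix the stored losses. Fact~\ref{fact:minimax} with $\delta=\eps/4$ then gives a mixture of $O(s/\eps^2)$ predictors that works for all losses. Its component is drawn once and recorded in the first prediction.
\end{proof}

\begin{corollary}\label{cor:fixed}
For fixed $T$, $k$ and $\eps$, every $T$-round instance has an $\eps$-omnipredictor of size $\poly(s,d)$.
\end{corollary}

\begin{proof}
Let $\cP(D)$ be the convex set of polynomials in the values of a subtable that have degree at most $D$ and coefficient $\ell_1$-norm at most $D$. Let $\cV_t$ consist of all $[0,1]$-valued functions uniformly within $\gamma/4$ of a member of $\cP(D_t)$. We choose the constants $D_t$ backward from $D_T=1$, which gives (i).

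We learn $\cV_t$ by $L_1$ regression \cite{kkms}. Minimize the empirical mean of $|P(z)-\frac{1+g}2|$ over $P\in\cP(D_t)$, and output $\clip\circ P$. For constant $D_t$ this is a linear program of polynomial size. A net of the coefficient ball shows that $\poly(d)$ samples bring the expected excess error over $\cP(D_t)$ below $\gamma/2$. Clipping does not increase the error, so this is a $\gamma$-learner for $\cV_t$.

To verify (ii), use the Weierstrass theorem to approximate $\clip$ on $[-D_{t+1},D_{t+1}]$ within $\gamma/8$ by a polynomial. The coefficient $\ell_1$-norm is submultiplicative. Hence every output of the learner for $\cV_{t+1}$, and every average of outputs, is within $\gamma/8$ of a member of some $\cP(D')$. Next approximate the minimum on $[-1,2]^k$ within $\gamma/8$ by a polynomial. The minimum is $1$-Lipschitz in the sup norm, so $\min_a\bar v_a$ is within $\gamma/4$ of a member of some $\cP(D_t)$. The constants $D'$ and $D_t$ depend only on $D_{t+1}$, $k$ and $\gamma$.
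\end{proof}

\subsection{Two Rounds with Binary Outcomes}

The exponent in Corollary~\ref{cor:fixed} depends on $k$ and $\eps$. The next result shows what it would take to remove this dependence in the simplest case, and completes the proof of Theorem~\ref{res:seq}. Learning monotone conjunctions is equivalent to learning general ones, by adding negated copies of the variables.

\begin{theorem}\label{thm:two}
Let $T=d=2$. All instances have omnipredictors of size $\poly(s,k,1/\eps)$ if and only if conjunctions are agnostically learnable by polynomial-size circuits. Unconditionally, size $2^{\tilde O((k/\eps)^{1/3})}\poly(s)$ suffices.
\end{theorem}

\begin{proof}
\emph{From learners to omnipredictors.} Let $\cV_2$ consist of the two coordinate functions, learned by choosing the empirically better one. The minima in condition (ii) then have the form
\[
m_p(z)=\min_a\big((1-p_a)z_{a,0}+p_az_{a,1}\big),\qquad p\in[0,1]^k .
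\]
Let $M$ be the least power of two with $M\ge16/\eps$. For $u\in U_M$, define $k(M+1)$ Boolean variables
\[
\chi_{a,b}(z,u)=\ind\{(1-b)z_{a,0}+bz_{a,1}>u\},\qquad a\in\cA,\ b\in G_M .
\]
Let $\cV_1$ consist of the functions
\[
z\mapsto\E_{u\in U_M}\prod_a\chi_{a,p_a}(z,u)=\Pr_{u\in U_M}[u<m_p(z)],\qquad p\in G_M^k .
\]
Rounding $p$ to the grid changes $m_p$ by at most $1/(2M)$, and so does discretizing $u$. Hence (ii) holds.

To learn $\cV_1$, attach an independent $u$ to each example and run the conjunction learner on the pairs $(\chi(z,u),g)$. If it returns $\hat c$, output $z\mapsto\E_u\hat c(\chi(z,u))$. This preserves all the relevant correlations, so Theorem~\ref{thm:chain} applies. Diakonikolas, Kane and Ren \cite{dkr} agnostically learn disjunctions, and hence conjunctions, of $n$ variables to excess error $\gamma$ in time $2^{\tilde O(n^{1/3}\log(1/\gamma))}$. Taking $n=O(k/\eps)$ and $\gamma=\eps/(8k^3)$ gives the unconditional bound.

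\emph{From omnipredictors to learners.} Let $c_y(r)=\bigwedge_{j:y_j=1}r_j$, with coordinates indexed by $\cA=\{0,\dots,n-1\}$. Given a wager instance for this class, we build a two-round instance with $x_1=x$. If the first decision is not $1$, then $x_2$ is a fixed string and loss $i$ equals $u_i$. If the first decision is $1$, then $x_2=y$. A second decision $j$ then yields the binary outcome $y_j$, and loss $i$ equals
\[
1-y_j\,(1-r_{i,j}).
\]
The minimum of this expression over $j$ is exactly $c_y(r_i)$.

Benchmark rule $i$ follows $h_i$ in the first round and picks a minimizing $j$ in the second. It has size $\poly(n,\log M,\log N)$, and its risk equals that of $h_i$ in the wager instance. Every other rule pays at least $c_y(r_i)$ after first deciding $1$. The two-round table is computable from $(r_i,u_i)$. So the first round of a two-round $\eps$-omnipredictor, with decisions other than $1$ read as $0$, comes within $\eps$ of $h_i$ on $\ell_i$ for every $i$. This is the only property of the omnipredictor used in Lemma~\ref{lem:proj}. The proof of Theorem~\ref{thm:lower} now gives a learner for monotone conjunctions.
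\end{proof}

\section{Connections to Learning Theory and Cryptography}\label{sec:conn}

Known results about learning now translate into results about omnipredictors. Every hardness assumption in this section is made against polynomial-size circuits.

\paragraph{On Small Outcome Spaces.}
If there are only polynomially many distinct concepts $c_y$, empirical risk minimization is an efficient proper learner. Efficient generative omnipredictors therefore exist. With two concepts this recovers the existence theorem of \cite{kp}, up to randomization and the choice of polynomial. If $\NP\subseteq\Ppoly$, the same learner is efficient for every $\phi$.

\paragraph{On Simulating Nature.}
The smallest good predictor need not describe a distribution over outcomes.

\begin{corollary}
The pairwise criteria $\phi((i,j),y)=y_i\oplus y_j$ admit efficient omnipredictors. They admit efficient generative omnipredictors if and only if $\NP\subseteq\Ppoly$.
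\end{corollary}

\begin{proof}
There are only $n^2$ criteria, so a lookup table of empirical majorities is an efficient learner. Now run a proper learner on uniformly random edges of a graph, all with $g=1$, and take $\gamma=1/(2n^2)$. A cut that is not maximum loses at least $2/n^2$ in correlation. By Markov's inequality, the learner finds a maximum cut with probability at least $3/4$. Thus efficient proper learning implies $\NP\subseteq\Ppoly$, and the reverse implication was noted above. Apply Theorems~\ref{res:main} and~\ref{res:gen}.
\end{proof}

\paragraph{On Sufficient Statistics.}
The method of \cite{gorss,lrs} predicts statistics whose linear span approximates every criterion uniformly. At error $1/3$, checklists need $2^{\Omega(\sqrt n)}$ statistics \cite{ks}, and parities need $2^{\Omega(n)}$ by orthogonality. Our omnipredictors are smaller in both cases.

\begin{corollary}
The following hold, where the upper bounds assume $k/\eps\le\poly(n)$.
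\begin{enumerate}
\item Checklists, $\phi(r,y)=\bigwedge_{j:r_j=1}y_j$, have omnipredictors of size $2^{\tilde O(n^{1/3})}\poly(s)$. They admit efficient ones only if DNF formulas are PAC learnable by polynomial-size circuits.
\item Parities, $\phi(r,y)=\langle r,y\rangle\bmod2$, have omnipredictors of size $2^{O(n/\log n)}\poly(s)$. They admit no efficient ones if learning parity with noise is hard.
\item Criteria given by arbitrary Boolean circuits admit no efficient omnipredictors if one-way functions exist.
\end{enumerate}
\end{corollary}

\begin{proof}
In each case we apply Theorems~\ref{thm:upper} and~\ref{thm:lower}. For checklists, $c_y(r)=\bigwedge_{j:y_j=0}\neg r_j$, so the transposed class is the monotone conjunctions in the negated variables. We use the learner of \cite{dkr}, and the reduction from PAC learning DNF to agnostically learning conjunctions \cite{kss}.

Parities are their own transpose. They are agnostically learnable under every distribution in time $2^{O(n/\log n)}$, to inverse-polynomial excess error \cite{kmv}. An efficient learner would distinguish noisy parities from random labels.

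Finally, one-way functions give a pseudorandom function $F$ \cite{hill,ggm}. Let $r_\omega$ describe the circuit $y\mapsto F_y(\omega)$. A learner for $\cC_\phi$ would predict $F_y$ at a fresh random $\omega$ from polynomially many random examples, which is impossible.
\end{proof}

Learning DNF formulas is hard under the assumption of \cite{dss} on refuting random $k$-SAT. The circuit version of that assumption thus rules out efficient omnipredictors both for checklists and for two rounds with binary outcomes.

\paragraph{On Reading All of the Features.}
We end with the formal version of Theorem~\ref{res:dh}. Fix a sequence of groups $\mathbb G$ of prime order $p$, with generator $\mathsf g$, unique $n$-bit encodings and polynomial-size multiplication circuits. The computational Diffie--Hellman assumption says that no polynomial-size circuit computes $\mathsf g^{ty}$ from $(\mathsf g^t,\mathsf g^y)$ with non-negligible probability, for uniform $t,y\in\mathbb Z_p$.

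Let Nature draw $y\in\mathbb Z_p$ uniformly and set $x=\mathsf g^y$. For $b\in\mathbb G$, $t\in\mathbb Z_p$ and $\rho\in\bits^n$, define
\[
\ell_{b,\rho}(a,y)=\ind\{a\ne\langle\rho,b^y\rangle\},\qquad h_{t,\rho}(x)=\langle\rho,x^t\rangle ,
\]
where $a\in\bits$ and inner products are taken modulo $2$.

\begin{theorem}
Each loss $\ell_{b,\rho}$ has a rule $h_{t,\rho}$ of size $\poly(n)$ with zero risk. Under the computational Diffie--Hellman assumption, for every polynomial $P$ and all large $n$, every randomized circuit $F(x,b,\rho)$ of size $P(n)$ has risk at least $1/2-1/P(n)$ on some loss $\ell_{b,\rho}$.
\end{theorem}

\begin{proof}
If $b=\mathsf g^t$, then $x^t=b^y$, which proves the first claim. Suppose $F$ has smaller risk than stated on every loss, for infinitely many $n$. Then for uniform $t,y,\rho$,
\[
\Pr\big[F(\mathsf g^y,\mathsf g^t,\rho)=\langle\rho,\mathsf g^{ty}\rangle\big]\ge\frac12+\frac1{P(n)} .
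\]
For at least a $1/P(n)$ fraction of the pairs $(t,y)$, the advantage over $\rho$ is at least $1/(2P(n))$. On such a pair, the Goldreich--Levin algorithm \cite{gl} outputs a polynomial-size list that contains $\mathsf g^{ty}$ with constant probability. Outputting a random element of the list violates the assumption.
\end{proof}

This argument uses criteria built from a key exchange. We leave open a characterization, for each fixed criterion family, of when small predictors exist if their size may grow polynomially with the number of features and the decision-maker may use the full description of her loss.

\end{document}
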